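\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Dc}{D^{\circ}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{Random Cycles in High-Gain Hopfield-type Networks with Long Delay: A Sharp Capacity for Synchronous Retrieval under the Pseudoinverse Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neural circuit that generates a rhythm without a clock must keep the switching times of its neurons aligned by itself. The pseudoinverse learning rule satisfies the transition conditions of a random cycle of $\alpha N$ binary patterns on $N$ neurons at every load $\alpha<1$, but these conditions say nothing about timing. We determine the load up to which such a cycle is robustly retrieved in synchrony, for continuous-time Hopfield-type networks with purely delayed couplings whose gain and delay are at least a constant multiple of $\ln N$. The prescribed activities of the neurons are independent cyclic Markov chains that change sign at rate $f$ per step. The critical load is
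$$\alpha_c=\frac{1+f}{1+2f},$$
which equals $3/4$ for independent patterns. The following holds with probability tending to one. For $\alpha<\alpha_c$ the cycle is retrieved as an exponentially attracting limit cycle that tolerates perturbations of size $N^{-3}$. For $\alpha_c<\alpha<1$, any nearly synchronous replay of the cycle loses its synchrony within $N^{1/10}$ steps after a timing error of size $\exp(-cN^{1/10})$ in a single switching neuron. The proof reduces the delay equation to a product of random matrices and finds the exact growth rate of this product over $N^{1/10}$ steps.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Rhythmic neuronal activity is often modeled by a limit cycle that visits a list of binary patterns in a prescribed order. Networks of the type introduced by \citet{Hopfield84} can generate such activity when their couplings are asymmetric and delayed \citep{SK86,Kleinfeld86}. The pseudoinverse learning rule of \citet{PGD86} supplies couplings that send each pattern exactly to its successor, even when the patterns are correlated, and \citet{Gencic90} carried this rule over to continuous time. As for any associative memory, the first quantitative question is that of capacity: how long can a typical cycle be, if $N$ neurons are to retrieve it?

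The algebraic side of this question was settled by \citet{ZDO13a}. They call a cycle admissible if some connectivity matrix satisfies its transition conditions, and they characterize admissibility by the discrete Fourier transform of the cycle. A random cycle of length $\alpha N$ is admissible with high probability if $\alpha<1$. In continuous time, however, neurons that ought to switch together can drift apart. \citet{ZDO13b} identify this misalignment as the obstacle to retrieval. Their general results concern retrieval over a finite number of steps at large gain and delay, and they report that most admissible cycles appear only as long transients. For networks without delay, \citet{CK16} analyze the heteroclinic cycles produced by certain simple admissible cycles.

The known capacities for sequences concern mainly discrete time. For Hebbian couplings, methods of statistical physics give the critical load $0.269$ under parallel updates \citep{DCS98}, and they have been applied to distributed delays \citep{HLH91} and to partially asynchronous updates \citep{AD26}. \citet{KKMN26} construct synchronous networks with very many long cycles, but these cycles are designed and not prescribed. In continuous time, \citet{AL24} give numerical evidence that spiking networks can memorize random spike trains stably, and they test stability by multiplying matrices that propagate timing errors. We are not aware of an earlier proof of a sharp capacity for limit cycles in a continuous-time Hopfield-type network.

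In this paper we prove such a result for the delayed network of \citet{ZDO13a}, in the case that its instantaneous coupling is absent and that gain and delay are at least $1000\ln N$. The rows of the cycle are independent, and each of them changes sign at rate $f$ per step. Thus $f=1/2$ gives independent patterns, and small $f$ gives long up and down states. We show that, apart from a common phase shift, a timing error is multiplied at each step by
\begin{equation}\label{eq:kappa}
\kappa_*=\Big(f^2+f(1-f)\frac{\alpha}{1-\alpha}\Big)^{1/2}
\end{equation}
for at least $N^{1/10}$ steps. This factor is less than one precisely for $\alpha<\alpha_c=(1+f)/(1+2f)$. Below $\alpha_c$ the cycle is an attracting limit cycle whose basin has at least polynomial width. Between $\alpha_c$ and $1$ it is still admissible, but a stretched-exponentially small perturbation destroys any synchronous replay. It is in this sense that $\alpha_c$ is the capacity (Theorem~\ref{thm:main}).

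The idea of tracking switching times comes from the work just cited. The difficulty addressed here is that every factor of the resulting matrix product contains the same connectivity matrix, and this matrix depends on all the patterns, including those being replayed. We split off the influence of the current patterns, derive a renewal equation for what remains, and show that the part split off feeds back only weakly.

Section 2 introduces the network and the random cycles. In Section 3 one transition of the delay equation is reduced to a nearly linear map. The growth rate of timing errors is computed in Section 4, and the capacity theorem is proved in Section 5. Section 6 discusses the result and its limits. The probabilistic tools that we quote are collected in the appendix.

\section{Pseudoinverse Learning Rule and Random Cycles}

\subsection{Hopfield-type Networks with Delay}

A cycle is an $N\times p$ matrix $\Sigma=(\xi^1,\dots,\xi^p)$ with entries $\pm1$, whose column indices are read modulo $p$. Let $\Pm$ be the cyclic shift, $\Pm e_\mu=e_{\mu+1}$. The pseudoinverse rule is $\J=\Sigma\Pm\Sigma^+$, and $\Sigma$ is admissible if and only if $\J\Sigma=\Sigma\Pm$. This holds whenever the columns of $\Sigma$ are linearly independent. Then $\J^k=\Sigma\Pm^k\Sigma^+$ for $k\geq1$, and we write $\J^0=\Sigma\Sigma^+$ for the orthogonal projection onto the column space.

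The delayed network of \citet{ZDO13a} is
$$\dot\bu=-\bu+C_0\beta_K\J^0\tanh(\lambda\bu)+(1-C_0)\beta_K\J\tanh(\lambda\bu(t-\tau)).$$
We take $C_0=0$. After dividing $\bu$ by $\beta_K$ and setting $\beta=\lambda\beta_K$, the equation reads
\begin{equation}\label{eq:net}
\dot\bu(t)=-\bu(t)+\J g(\bu(t-\tau)),\qquad g(x)=\tanh(\beta x).
\end{equation}
A solution is determined by its history, a continuous function on an interval of length $\tau$.

We refer to the transition from $\xi^{\mu-1}$ to $\xi^\mu$ as step $\mu$, and we set
$$d^\mu=\tfrac12(\xi^\mu-\xi^{\mu-1}),\quad D_\mu=\diag(|d^\mu_i|),\quad L_\mu=\J D_\mu,\quad V_\mu=\mathrm{span}\{\xi^{\mu-1},\xi^\mu\}.$$
The matrix $D_\mu$ selects the neurons that switch at step $\mu$. For an admissible cycle,
\begin{equation}\label{eq:phase}
L_\mu d^\mu=d^{\mu+1},\qquad L_\mu(\xi^\mu+\xi^{\mu-1})=0,\qquad\mbox{hence } L_\mu V_\mu\subseteq\mathbb{R}d^{\mu+1}.
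\end{equation}
Suppose that the gain and the delay are large and that the switching neurons all cross zero at $t=0$. Then the next crossing occurs at about $T=\tau+\ln2$, and the potentials are close to the waveform
$$U_\mu(t)=\xi^\mu-e^{-t}d^\mu+2\max\{1-e^{\tau-t},0\}\,d^{\mu+1},\qquad -\tfrac13\le t\le T .$$
For $\tau\geq5$ one checks directly that
\begin{equation}\label{eq:margin}
\xi^\mu_i\,U_{\mu,i}(t)\ge\tfrac15\qquad\mbox{for all $i$ and }\tfrac14\le t\le\tau+\tfrac12 .
\end{equation}

\begin{defn}\label{def:follow}
A solution $\bu$ of (\ref{eq:net}) \emph{follows $\Sigma$ with accuracy $\eta$} through a range of consecutive steps $\mu$ if there are times $t_\mu$ such that, throughout this range,
$$|t_{\mu+1}-t_\mu-T|\le\eta\quad\mbox{and}\quad\|\bu(t_\mu+t)-U_\mu(t)\|_\infty\le\eta\ \mbox{ for }-\tfrac13\le t\le T.$$
\end{defn}

For small $\eta$ such a solution displays every pattern without error, and the neurons that switch at step $\mu$ do so within $O(\eta)$ of $t_\mu$.

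\subsection{Random Cycles}

\begin{defn}
A \emph{random cycle with switching rate} $f\in(0,1)$ has independent rows, and a row with $k$ cyclic sign changes has probability proportional to $f^k(1-f)^{p-k}$.
\end{defn}

Throughout, $f$ is fixed, $N\to\infty$ and $p/N\to\alpha\in(0,1)$. Positive constants $c,C$ may change from line to line, and they do not depend on $N$, $\beta$ or $\tau$. The Euclidean norm and its operator norm are denoted by $\|\cdot\|$, and the Hilbert--Schmidt norm by $\|\cdot\|_\HS$. We put
$$r=1-2f,\quad\sigma^2=f(1-f),\quad\rho=\frac{p}{N-p},\quad\kappa^2=f^2+\sigma^2\rho,\quad K=\lfloor N^{1/10}\rfloor,$$
so that $\kappa\to\kappa_*$.

The covariance matrix $\Gamma$ of a row is the circulant with entries $(r^l+r^{p-l})/(1+r^p)$, $0\le l<p$. It commutes with $\Pm$, and its eigenvalues lie in $[c,C]$. Let $x_1^\top,\dots,x_N^\top$ be the rows of $X=\Sigma\Gamma^{-1/2}$, and let $S=X^\top X$ and $S_b=S-x_bx_b^\top$. We denote by $\Omega$ the event that all eigenvalues of $S$ and of all $S_b$ lie in $[cN,CN]$. For suitable constants, $\mathbb{P}(\Omega)\to1$. To see this, divide the rows into a fixed number $M>1/(1-\alpha)$ of nearly equal groups, and apply (A3) of the appendix to $X$ and to $X$ with one group deleted. On $\Omega$ the cycle is admissible, and
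\begin{equation}\label{eq:bounded}
\|\Sigma\|\,\|\Sigma^+\|\le C,\qquad\|\J^k\|\le C,\qquad\|d^\mu\|^2\ge cN .
\end{equation}

Adapting the notation of \citet{EKY13}, we write $A\prec B$, or $A=O_\prec(B)$, if for every $\epsilon>0$ the probability of $\Omega\cap\{|A|>N^\epsilon B\}$ decays faster than any power of $N$. All such estimates are uniform in the indices involved. Hence polynomially many of them hold simultaneously.

\begin{lem}\label{lem:entries}
For $1\le k<p$ and all indices $a,b,\nu$,
$$(\J^k)_{ab}\prec N^{-1/2},\qquad\|\J^ke_b\|^2-\rho\prec N^{-1/2},\qquad(\Sigma^+)_{\nu b}\prec N^{-1}.$$
\end{lem}

\begin{proof}
We use the standard device of leaving out one row. On $\Omega$ we have $\J^k=X\Pm^kS^{-1}X^\top$ and $\Sigma^+=\Gamma^{-1/2}S^{-1}X^\top$. The Sherman--Morrison formula gives
$$S^{-1}x_b=\frac{S_b^{-1}x_b}{1+m_b},\qquad m_b=x_b^\top S_b^{-1}x_b\ge0 .$$
Since $x_b$ is independent of the other rows, the linear estimate in (A2) yields the bounds on $(\Sigma^+)_{\nu b}$ and on $(\J^k)_{ab}$ for $a\neq b$.

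If $B$ is independent of $x_b$ and $\|B\|\le C/N$, then $x_b^\top Bx_b-\tr B\prec N^{-1/2}$ by (A2). In the traces below, replacing $S_b$ by $S$ is a change of bounded rank and of norm $O(1/N)$. Therefore
$$(\J^k)_{bb}=\frac{x_b^\top\Pm^kS_b^{-1}x_b}{1+m_b}=\frac{\tr(\Pm^kS^{-1})}{1+\tr S^{-1}}+O_\prec(N^{-1/2}),\qquad0\le k<p.$$
The sum of the left side over $b$ is $\tr\Pm^k$. For $k=0$ this gives $\tr S^{-1}-\rho\prec N^{-1/2}$, and for $1\le k<p$ it gives $(\J^k)_{bb}\prec N^{-1/2}$.

For $1\le k<p$, the squared norm of row $b$ of $\J^k$ is
$$x_b^\top\Pm^kS_b^{-1}\Pm^{-k}x_b-(1+m_b)(\J^k)_{bb}^2=\rho+O_\prec(N^{-1/2}).$$
The squared norm of column $b$ is
\begin{multline*}
(\J^k)_{bb}^2+\frac{x_b^\top S_b^{-1}\Pm^{-k}S_b\Pm^kS_b^{-1}x_b}{(1+m_b)^2}\\
=\frac{\tr(S^{-1}\Pm^{-k}S\Pm^kS^{-1})}{(1+\rho)^2}+O_\prec(N^{-1/2}).
\end{multline*}
The main term does not depend on $b$. The squared row norms and the squared column norms have the same sum, so this term equals $\rho+O_\prec(N^{-1/2})$.
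\end{proof}

\begin{rem}\label{rem:clock}
By Lemma~\ref{lem:entries}, for every $\alpha<1$ the clocked network $\xi\mapsto\sgn(\J\xi)$ corrects, with probability tending to one, any $N^{2/5}$ wrong bits of any pattern in one step. The smaller capacity found below is thus an effect of continuous time.
\end{rem}

\section{The Transition Map}

This section is deterministic. We assume that $\Sigma$ is admissible and satisfies (\ref{eq:bounded}), and that
\begin{equation}\label{eq:large}
\beta\ge1000\ln N,\qquad\tau\ge1000\ln N .
\end{equation}
Put $\gamma=e^{-\beta/10}$. Both $N^2\beta^2\gamma$ and $Ne^{-\tau}$ are $O(N^{-10})$, and
\begin{equation}\label{eq:sat}
|g(x)-\sgn x|\le2\gamma^2,\qquad g'(x)\le4\beta\gamma^2\qquad\mbox{for }|x|\ge\tfrac1{10}.
\end{equation}

Let $\cI=[-\frac13,\tau-\frac13]$. A pair $x=(y,\psi)\in\mathbb{R}^N\times C(\cI,\mathbb{R}^N)$ represents, at step $\mu$, the history
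$$\bu(t)=\xi^\mu-e^{-t}y+\psi(t),\qquad t\in\cI .$$
We measure pairs in the norm $|x|=\|y\|+\gamma^{-1}\|\psi\|_\infty$. If $\psi=0$ and $y$ is near $d^\mu$, a switching neuron $i$ crosses zero at time $\ln|y_i|$. Hence $y$ records the switching times, and multiplying $y$ by a positive number shifts all of them equally.

\begin{defn}
The pair $x$ is a \emph{state} if $\|y-d^\mu\|_\infty\le\frac1{40}$ and $\|\psi\|_\infty\le\frac1{40}$. A state is \emph{regular} if its solution satisfies $\xi^\mu_iu_i(t)\ge\frac1{10}$ for all $i$ and $\frac14\le t\le\tau+\frac12$.
\end{defn}

Let $t$ be within distance $\frac1{10}$ of $\cI$, so that $\frac14\le t+\ln2\le\tau+\frac12$. Variation of constants, starting at time $\tau-\frac13$, gives
\begin{equation}\label{eq:next}
\bu(T+t)=\xi^{\mu+1}-e^{-t}Y+\Psi(t),
\end{equation}
where
\begin{align}
Y&=\frac12\Big[e^{1/4}\xi^{\mu+1}-e^{-1/3}\bu(\tau-\tfrac13)-\J\int_{-1/3}^{1/4}e^sg(\bu(s))\,ds\Big],\label{eq:Y}\\
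\Psi(t)&=\frac12\int_{1/4}^{t+\ln2}e^{s-t}\,\J\big(g(\bu(s))-\xi^\mu\big)\,ds.\label{eq:Psi}
\end{align}
Define $\ell_\mu(y)=\langle d^\mu,y\rangle/\|d^\mu\|^2$ and $\ell=\ell_{\mu+1}(Y)$. If $e^{-1/10}\le\ell\le e^{1/10}$, we move the origin of time to $T+\ln\ell$. The new history is represented at step $\mu+1$ by the \emph{successor}
$$x'=(y',\psi')=\big(Y/\ell,\ \Psi(\cdot+\ln\ell)\big),\qquad\mbox{for which }\ell_{\mu+1}(y')=1 .$$

\begin{lem}\label{lem:step}
There is a number $c_\beta=1+O(1/\beta)$ such that the following holds for large $N$.

\noindent(a) If $\|y-d^\mu\|_\infty\le1/N$ and $\|\psi\|_\infty\le1/N$, then $\|\bu-U_\mu\|_\infty\le C(\beta^{-1}+N^{-1/2})$ on $[-\frac13,T]$, and $x$ is regular.

\noindent(b) For every regular state,
$$\|Y-c_\beta L_\mu y\|\le C\sqrt N\|\psi\|_\infty+CN^{-10},\qquad\|\Psi\|_\infty\le C\sqrt N\gamma^2 .$$

\noindent(c) On the set of regular states with $\|\psi\|_\infty\le\gamma$ and $e^{-1/10}\le\ell\le e^{1/10}$,
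\begin{equation}\label{eq:step}
\ell\,x'=(c_\beta L_\mu y,\,0)+\mathcal{E}_\mu(x),
\end{equation}
where the size and the Lipschitz constant of $\mathcal{E}_\mu$ in the norm $|\cdot|$ are $O(N^{-10})$.
\end{lem}

\begin{proof}
Let $\phi(s)=\xi^\mu-e^{-s}y$, where $\|y-d^\mu\|_\infty\le\frac1{40}$. We first note that
\begin{equation}\label{eq:L1}
\int_{-1/3}^{\ln2}|g(\phi_i+\chi)-g(\phi_i)|\,ds\le Ch\qquad\mbox{if }\|\chi\|_\infty=h\le\tfrac1{40}.
\end{equation}
Indeed, $g$ is increasing, so the integral is at most $\int_{-h}^h\int g'(\phi_i(s)+v)\,ds\,dv$. For a switching neuron the inner integral is bounded because $\phi_i$ is monotone with $|\phi_i'|\ge\frac25$. For the other neurons it is bounded by (\ref{eq:sat}).

(a) On $\cI$ we have $\|\bu-U_\mu\|_\infty\le3/N$. On $[\tau-\frac13,T]$ the waveform $U_\mu$ solves (\ref{eq:net}) with $\sgn$ in place of $g$. There, $\bu-U_\mu$ is therefore driven by the delayed values of
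$$\J\big(g(\bu)-g(U_\mu)\big)+\J\big(g(U_\mu)-\sgn U_\mu\big).$$
By (\ref{eq:L1}) the first term contributes $O(N^{-1/2})$ to each coordinate. The second term equals $(g(1-e^{-s})-\sgn s)\,d^{\mu+1}+O(\sqrt N\gamma^2)$ and contributes $O(1/\beta)$. Regularity now follows from (\ref{eq:margin}).

(b) By (\ref{eq:sat}) and (\ref{eq:Psi}), both $\Psi$ and $\dot\Psi$ are $O(\sqrt N\gamma^2)$. Set
$$c_\beta=\frac12\int_{-1/10}^{1/10}\frac{g'(v)}{1-v}\,dv=1+O(1/\beta).$$
Using (\ref{eq:sat}), and the substitution $v=1-e^{-s}|y_i|$ for switching neurons, we find
\begin{equation}\label{eq:cbeta}
\int_{-1/3}^{1/4}g'(\phi_i(s))\,ds=2c_\beta(D_\mu)_{ii}+O(\beta\gamma^2).
\end{equation}
Since $e^s\phi'(s)=y$, an integration by parts gives, coordinatewise,
$$\int_{-1/3}^{1/4}e^sg(\phi(s))\,ds=e^{1/4}\xi^\mu-e^{-1/3}\xi^{\mu-1}-2c_\beta D_\mu y+O(\beta\gamma^2).$$
For $\psi=0$, formula (\ref{eq:Y}) thus becomes $Y=c_\beta L_\mu y+\frac12e^{-\tau}y+O(\sqrt N\beta\gamma^2)$. By (\ref{eq:L1}), restoring $\psi$ changes $Y$ by at most $C\sqrt N\|\psi\|_\infty$.

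(c) Formula (\ref{eq:Y}) defines $Y$ on the convex set of all states with $\|\psi\|_\infty\le\gamma$. On this set, (\ref{eq:cbeta}) and $|g''|\le C\beta^2$ give
$$\partial_yY=\tfrac12e^{-\tau}I+\tfrac12\J\diag\Big(\int_{-1/3}^{1/4}g'(u_i)\,ds\Big)=c_\beta L_\mu+O(e^{-\tau}+\beta^2\gamma).$$
Replacing $\psi$ by $\tilde\psi$ changes $Y$ by at most $C\sqrt N\beta\|\psi-\tilde\psi\|_\infty$, which is at most $C\sqrt N\beta\gamma|x-\tilde x|$. Together with (b), this settles the first component of $\mathcal{E}_\mu$ and shows that $\ell$ has Lipschitz constant at most $C$.

The second component is $\ell\Psi(\cdot+\ln\ell)$. The solutions of two regular states $x,\tilde x$ differ by at most $C\sqrt N\beta|x-\tilde x|$ on $[\frac14,\tau+\frac12]$, where they have the same signs. By (\ref{eq:sat}), $\|\Psi-\tilde\Psi\|_\infty\le CN\beta^2\gamma^2|x-\tilde x|$. In view of the bounds on $\Psi$ and $\dot\Psi$, the second component has size and Lipschitz constant $O(N\beta^2\gamma^2)$ in the supremum norm. This is still $O(N^{-10})$ after division by $\gamma$.
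\end{proof}

\section{Propagation of Timing Errors}

According to Lemma~\ref{lem:step}, a timing error of a neuron $b$ that switches at step $1$ is carried forward by the vectors $L_n\cdots L_2\J e_b$, where the product of the $L$'s is empty for $n=1$. We compute their distance from $V_{n+1}$ for $n\le K$. We work on $\Omega$ and set
$$\delta=N^{-2/5},\qquad\Dc_j=D_j-fI .$$
Since $f/\kappa\le1-c$, we have $\sum_{l=0}^nf^l\kappa^{n-l}\le C\kappa^n$. This bound is used repeatedly.

\subsection{Separating the Current Patterns}

Define the $p\times p$ matrix $\pi_j$ by
$$\pi_je_{j+l}=r^le_j,\qquad\pi_je_{j-1-l}=r^le_{j-1}\qquad(0\le l\le K),$$
where $0^0=1$, and let $\pi_j$ annihilate the other basis vectors. Then $R_j=\Sigma\pi_j\Sigma^+$ is a projection onto $V_j$, with $\|R_j\|\le C$ and $\J R_j=R_{j+1}\J$. The norm of
$$y_n=(I-R_{n+1})L_n\cdots L_2\J e_b$$
is therefore comparable to the distance in question. From (\ref{eq:phase}) and $R_ny_{n-1}=0$ we obtain $y_n=f\J y_{n-1}+\J(I-R_n)\Dc_ny_{n-1}$ for $n\geq2$. Hence
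\begin{equation}\label{eq:volt}
y_n=\sum_{j=1}^nf^{n-j}\J^{n-j+1}(I-R_j)q_j,\qquad q_1=e_b,\quad q_j=\Dc_jy_{j-1}\ \ (j\ge2).
\end{equation}

Let $W=\{-2K,\dots,2K\}$, and let $Z$ consist of the columns $\xi^\nu$ with $\nu\in W$. For $0\le k\le K$ let $\Sigma_k$ consist of the columns $\xi^{\nu+k}$ with $\nu\notin W$. Put
$$\Pi=\Sigma_0\Sigma_0^+,\qquad Q=I-\Pi,\qquad A_k=\Sigma_k\Sigma_0^+=\J^k\Pi .$$
We call the columns with indices outside $\{-K+1,\dots,2K-1\}$ \emph{outer}. The matrices $Q$ and $A_k$ depend on the outer columns only.

For $q\in\mathbb{R}^N$ let $\zeta(q)\in\mathbb{R}^W$ be the restriction of $\Sigma^+q$ to $W$. Applying $Q$ to $\J^0q=\Sigma\Sigma^+q$ shows that
\begin{equation}\label{eq:zeta}
\J^0q=\Pi q+QZ\zeta(q),\qquad\zeta(q)=(Z^\top QZ)^{-1}Z^\top Qq .
\end{equation}
Here $\|(Z^\top QZ)^{-1}\|\le C/N$, because this matrix is a principal block of $(\Sigma^\top\Sigma)^{-1}$. For $1\le j\le K$ we also have $R_jq=R_jZ\zeta(q)$. Thus, for $1\le j,k\le K$,
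\begin{equation}\label{eq:split}
\J^k(I-R_j)q=A_kq+F_{k,j}\,\zeta(q),\qquad F_{k,j}=(I-R_{j+k})\J^kZ-A_kZ .
\end{equation}

Insert (\ref{eq:split}) into (\ref{eq:volt}), and solve the recursion with the terms containing $\zeta_j=\zeta(q_j)$ regarded as a forcing. The result is
\begin{equation}\label{eq:dyson}
y_n=G_{n,1}e_b+\sum_{j=1}^nH_{n,j}\zeta_j,
\end{equation}
where, for $1\le j\le n\le K$,
\begin{align}
G_{n,j}&=f^{n-j}A_{n-j+1}+\sum_{l=j+1}^nf^{n-l}A_{n-l+1}\Dc_lG_{l-1,j},\label{eq:G}\\
H_{n,j}&=f^{n-j}F_{n-j+1,j}+\sum_{l=j+1}^nf^{l-j-1}G_{n,l}\Dc_lF_{l-j,j}.\label{eq:H}
\end{align}
Note that $G_{n,j}$ depends only on the outer columns and on $D_{j+1},\dots,D_n$.

Lemma~\ref{lem:entries} gives $\|\zeta(e_a)\|\prec\sqrt K/N$, and so $\|(\J^0-\Pi)e_a\|\prec\sqrt{K/N}$ by (\ref{eq:zeta}). This has two consequences. First, every column $z$ of $\Sigma$ satisfies $Qz=(\J^0-\Pi)z$, whence
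\begin{equation}\label{eq:Qz}
\|Qz\|_\infty\prec\sqrt K .
\end{equation}
Second, Lemma~\ref{lem:entries} carries over to $A_k=\J^k-\J^k(\J^0-\Pi)$. Outside a part of $\Omega$ of superpolynomially small probability, for all $a,b$ and $1\le k\le K$,
\begin{equation}\label{eq:A}
\|A_k\|\le C,\qquad|(A_k)_{ab}|\le\delta,\qquad\big|\,\|A_ke_b\|^2-\rho\,\big|\le\delta .
\end{equation}

\subsection{The Renewal Equation}

We now condition on outer columns that satisfy (\ref{eq:A}). The rows remain independent. On the indices $-K,\dots,2K$, each is a Markov chain with flip probability $f$ and fixed end values. Relative to the unconditioned stationary chain, the block $(\xi_a^0,\dots,\xi_a^K)$ has density
$$\frac{(1+r^K\xi_a^{-K}\xi_a^0)(1+r^K\xi_a^K\xi_a^{2K})}{1+r^{3K}\xi_a^{-K}\xi_a^{2K}}=1+O(|r|^K).$$
A change of law by $O(N|r|^K)$ in total variation does not affect the relation $\prec$. We may therefore assume that the entries of $\xi^0$ are uniform signs, that the diagonal entries of $D_1,\dots,D_K$ are Bernoulli variables with mean $f$, and that all of these are independent.

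The two remaining stretches of each row are then sampled, given their end values, by means of auxiliary independent random variables. We condition on these variables too. A vector is called \emph{fixed} if it is determined by them and by the outer columns. Each entry in row $a$ of these stretches is a fixed function of one sign, either $\xi^0_a$ or $\xi^K_a$, and a function of a sign is affine. Moreover $\xi^j=\prod_{l=1}^j(I-2D_l)\,\xi^0$ for $1\le j\le K$. Hence every column $z$ of $\Sigma$ has the form
\begin{equation}\label{eq:gauge}
z_a=\bar z_a+\xi^0_az^\circ_a,\qquad|\bar z_a|,|z^\circ_a|\le1,
\end{equation}
where $\bar z$ is fixed and $z^\circ$ is a function of $D_1,\dots,D_K$.

Let $z,z'$ be columns of $\Sigma$, and let the matrix $B$ be a function of $D_1,\dots,D_K$. Applying (A1) to the signs $\xi^0$, conditionally on the $D_j$, gives
\begin{align}
\|Bz'\|&\prec\|B\bar z'\|+\|B\|_\HS,\label{eq:g1}\\
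\langle z,Bz'\rangle&\prec|\langle\bar z,B\bar z'\rangle|+\|B^\top\bar z\|+\|B\bar z'\|+\|B\|_\HS+\sum_a|B_{aa}|.\label{eq:g2}
\end{align}
These estimates allow us to replace patterns by fixed vectors. For the latter we have the following result.

\begin{lem}\label{lem:renewal}
Let $1\le j\le n\le K$. Let $v=e_b$, or let $v=\Dc_jv'$ with a fixed unit vector $v'$. Then
$$\|G_{n,j}v\|\prec\kappa^{n-j},\qquad\|G_{n,j}v\|_\infty\prec\delta\kappa^{n-j}.$$
Moreover, $\|G_{n,j}e_b\|^2=\kappa^{2(n-j)}\big(\rho+O_\prec(K\delta)\big)$.
\end{lem}

\begin{proof}
In both cases $v$ is independent of $D_{j+1},\dots,D_K$, and $\|v\|\le1$. By (\ref{eq:A}) and (A1), $\|A_kv\|_\infty\prec\delta$ for all $k$. Only these properties are used, so we may renumber the $D_l$ and take $j=1$. Put $v_n=G_{n,1}v$, and put $w_1=v$ and $w_l=\Dc_lv_{l-1}$ for $l\geq2$. By (\ref{eq:G}), $v_n=s_{n,n}$, where
$$s_{n,m}=\sum_{l=1}^mf^{n-l}A_{n-l+1}w_l .$$
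The matrix $\Dc_l$ is independent of $v_{l-1}$ and of $s_{n,l-1}$. The conditional mean of $\|A_kw_l\|^2$ is $\sigma^2\sum_a(v_{l-1})_a^2\|A_ke_a\|^2$. Fix a small $\epsilon>0$. By (A1) and (\ref{eq:A}), outside an event of superpolynomially small probability we have $\|A_kv\|_\infty\le N^\epsilon\delta$ and, for all $k$ and $2\le l\le n$,
\begin{align*}
\|A_kw_l\|_\infty&\le N^\epsilon\delta\|v_{l-1}\|,\\
\big|\,\|A_kw_l\|^2-\sigma^2\rho\|v_{l-1}\|^2\big|&\le\delta\|v_{l-1}\|^2+N^\epsilon\|v_{l-1}\|\,\|v_{l-1}\|_\infty,\\
|\langle s_{n,l-1},A_kw_l\rangle|&\le N^\epsilon\|s_{n,l-1}\|\,\|v_{l-1}\|_\infty .
\end{align*}

Set $a_n=\kappa^{-2n}\|v_n\|^2$ and $b_n=f^{2n-2}\kappa^{-2n}\|A_nv\|^2$. Choose a constant $C'\ge1+\sum_nb_n$, and assume inductively that $a_l\le C'$ for $l<n$. Then $\|s_{n,m}\|\le C\kappa^n$, and the first inequality gives $\|v_l\|_\infty\le CN^\epsilon\delta\kappa^l$ for $l\le n$. Expanding $\|s_{n,n}\|^2$ and using the other two inequalities, we arrive at the renewal equation
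\begin{equation}\label{eq:renewal}
a_n=b_n+\sum_{k=1}^{n-1}\omega_ka_{n-k}+O(N^{2\epsilon}\delta),\qquad\omega_k=\sigma^2\rho f^{2k-2}\kappa^{-2k}.
\end{equation}
By the definition of $\kappa$,
$$\sum_{k\ge1}\omega_k=\frac{\sigma^2\rho}{\kappa^2-f^2}=1 .$$
Hence $a_n\le\max_{l<n}a_l+b_n+O(N^{2\epsilon}\delta)$. The same holds for all smaller indices, so that $a_n\le\sum_{l\le n}b_l+O(KN^{2\epsilon}\delta)\le C'$. This completes the induction and proves the first two claims.

For $v=e_b$ we have $b_n=\rho f^{2n-2}\kappa^{-2n}+O(\delta)$. With this value of $b_n$ and without the error terms, the constant sequence $\rho/\kappa^2$ solves (\ref{eq:renewal}). The deviation from this sequence increases by at most $O(N^{2\epsilon}\delta)$ per step, which proves the last claim.
\end{proof}

\subsection{The Growth Rate}

It remains to show that the sum in (\ref{eq:dyson}) is negligible. The choice of the projections $R_j$ matters at this point.

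\begin{lem}\label{lem:return}
For $1\le j\le n\le K$, the columns of $H_{n,j}$ have norm $O_\prec(\sqrt N\kappa^{n-j})$. If $n<K$, the entries of $Z^\top Q\Dc_{n+1}H_{n,j}$ are $O_\prec(N\delta\kappa^{n-j})$, and those of $Z^\top Q\Dc_{n+1}G_{n,1}e_b$ are $O_\prec(\sqrt N\delta\kappa^n)$.
\end{lem}

\begin{proof}
Put $m=n+1$, and let $z,z'$ be columns of $\Sigma$. For $v=G_{n,1}e_b$, (\ref{eq:gauge}) and (A1) give
$$\langle z,Q\Dc_mv\rangle\prec|\langle Q\bar z,\Dc_mv\rangle|+\|v\|\prec\sqrt N\|v\|_\infty .$$
The last claim follows from Lemma~\ref{lem:renewal}.

Each column of $F_{k,j}$ is a combination, with bounded coefficients, of at most three vectors $Az'$ with $A\in\{I,A_k\}$. Consider first a term of the sum in (\ref{eq:H}), and let $B_0=G_{n,l}\Dc_lA$. For fixed unit vectors $v,v'$, Lemma~\ref{lem:renewal} and (A1) give
$$\|B_0v'\|\prec\kappa^{n-l},\qquad\langle v,Q\Dc_mB_0v'\rangle\prec\|B_0v'\|_\infty\prec\delta\kappa^{n-l}.$$
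We apply this to basis vectors and to multiples of $\bar z$ and $\bar z'$. Then (\ref{eq:g1}) and (\ref{eq:g2}) yield $\|B_0z'\|\prec\sqrt N\kappa^{n-l}$ and $\langle z,Q\Dc_mB_0z'\rangle\prec N\delta\kappa^{n-l}$. Summation over $l$ gives the required bounds for these terms.

For the first term in (\ref{eq:H}), the bound on the columns is immediate. Since $j+(n-j+1)=m$, the bound on the entries follows once we have shown
\begin{equation}\label{eq:direct}
\langle z,Q\Dc_mA_kz'\rangle\prec N\delta,\qquad\langle z,Q\Dc_m(I-R_m)z'\rangle\prec\sqrt N .
\end{equation}

For the first estimate use (\ref{eq:g2}) with $B=Q\Dc_mA_k$. As $\|B\|\le C$, the three norms in (\ref{eq:g2}) are $O(\sqrt N)$. Next, $B_{aa}=\langle Qe_a,\Dc_mA_ke_a\rangle\prec\delta$. Finally, (\ref{eq:Qz}), (\ref{eq:gauge}) and (A1) give $\|Q\bar z\|_\infty\prec\sqrt K$, and so $\langle\bar z,B\bar z'\rangle\prec\sqrt{KN}\le N\delta$.

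For the second estimate we return to the exact law given the outer columns. Let $z'=\xi^\nu$ and $z''=(I-R_m)z'=z'-\Sigma\pi_me_\nu$. We claim that, in every row $a$,
\begin{equation}\label{eq:means}
\E\big[(\Dc_m)_{aa}z''_a\big]=O(|r|^K),\qquad\E\big[z_a(\Dc_m)_{aa}z''_a\big]=O(|r|^K).
\end{equation}
Drop the index $a$, and regard the outer entries as constants. Let $\mathcal{F}^-$ be generated by $\xi^{-K},\dots,\xi^{m-1}$, and $\mathcal{F}^+$ by $\xi^m,\dots,\xi^{2K}$. Both ends of the chain are at least $K$ steps away from the pair $m-1,m$, so $\E[\Dc_m\mid\mathcal{F}^\pm]=O(|r|^K)$. Each of $z$ and $z''$ is measurable with respect to one of these two fields. This proves the first part of (\ref{eq:means}), and also the second if one field serves for both. Otherwise we may assume, by symmetry, that $z$ is $\mathcal{F}^-$-measurable and $m\le\nu\le2K$. The Markov property gives
$$\E[\xi^\nu\mid\mathcal{F}^-,\xi^m]=r^{\nu-m}\xi^m+r^{2K-\nu}\xi^{2K}+O(|r|^K).$$
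By the definition of $\pi_m$, the first term on the right is cancelled in $z''$, up to $O(|r|^K)$. The second term is a constant. Hence $\E[z\Dc_mz'']=r^{2K-\nu}\xi^{2K}\,\E[z\Dc_m]+O(|r|^K)$, which is $O(|r|^K)$.

Now put $w=\Dc_mz''$. The pairs $(z_a,w_a)$ are independent and bounded. Denote their centered versions by $(\hat z_a,\hat w_a)$. By (\ref{eq:means}), up to a superpolynomially small error,
$$\langle z,Qw\rangle=\langle Q\,\E z,\hat w\rangle+\sum_aQ_{aa}\big(\hat z_a\hat w_a-\E\hat z_a\hat w_a\big)+\sum_{a\ne a'}Q_{aa'}\hat z_a\hat w_{a'} .$$
Since $Q$ is symmetric, the last sum is a difference of quadratic forms in $\hat z+\hat w$ and $\hat z-\hat w$, each with zero diagonal. By (A1), all three terms are $O_\prec(\sqrt N)$. This proves (\ref{eq:direct}).
\end{proof}

\begin{thm}\label{thm:growth}
Let $\Sigma$ be a random cycle with switching rate $f\in(0,1)$, and let $p/N\to\alpha\in(0,1)$. With probability tending to one, for all $\mu$, all $b$ and all $1\le n\le K$,
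$$c\,\kappa^n\le\dist\big(L_{\mu+n-1}\cdots L_{\mu+1}\J e_b,\ V_{\mu+n}\big)\le C\,\kappa^n .$$
\end{thm}

\begin{proof}
Take $\mu=1$ first. We know that $\|\zeta_1\|\prec\sqrt K/N$. By (\ref{eq:zeta}), (\ref{eq:dyson}) and Lemma~\ref{lem:return}, for $n<K$,
$$\|\zeta_{n+1}\|\prec\sqrt{K/N}\,\delta\kappa^n+K\delta\sum_{j=1}^n\kappa^{n-j}\|\zeta_j\| .$$
These inequalities hold simultaneously with one factor $N^\epsilon$. Since $K^2\delta\le N^{-1/5}$, the sum can be absorbed in $\max_j\kappa^{-j}\|\zeta_j\|$, and we obtain $\|\zeta_j\|\prec\sqrt{K/N}\,\delta\kappa^j$. Lemma~\ref{lem:return} also gives $\|H_{n,j}\|\prec\sqrt{KN}\kappa^{n-j}$. The sum in (\ref{eq:dyson}) is therefore $O_\prec(K^2\delta\kappa^n)$, and Lemma~\ref{lem:renewal} yields
$$\|y_n\|=\kappa^{n-1}\big(\sqrt\rho+O_\prec(N^{-1/5})\big).$$
The law of $\Sigma$ and the event $\Omega$ are invariant under cyclic shifts of the columns. A union bound over $\mu$, $b$ and $n$ finishes the proof.
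\end{proof}

Let $\bar L_\mu$ denote $L_\mu$ followed by the orthogonal projection onto $(d^{\mu+1})^\perp$.

\begin{cor}\label{cor:products}
With probability tending to one the following holds for all $\mu$, with $\Lambda=C\sqrt N$.

\noindent(a) If $\kappa_*<\theta_0<1$ for a fixed $\theta_0$, then $\|\bar L_{\mu+n-1}\cdots\bar L_\mu\|\le\Lambda\theta_0^n$ for all $n\ge0$.

\noindent(b) If $\kappa_*>1$, then $\|L_{\mu+n-1}\cdots L_\mu\|\le\Lambda\kappa^n$ for $n\le K$. Moreover, $\|L_{\mu+K-1}\cdots L_\mu e_i\|\ge c\kappa^K$ for every neuron $i$ that switches at step $\mu$.
\end{cor}

\begin{proof}
By (\ref{eq:phase}), the $L_\nu$ induce maps between the quotient spaces $\mathbb{R}^N/V_\nu$. Theorem~\ref{thm:growth} bounds a product of $n\le K$ consecutive induced maps by $C\sqrt N\kappa^n$. In case (a) we have $C\sqrt N\kappa^K\le\theta_0^K$ for large $N$. Cutting a longer product into blocks of length $K$ therefore gives the bound $C\sqrt N\theta_0^n$ for every $n$. One further factor maps $V_\nu$ into $\mathbb{R}d^{\nu+1}$, so the same bounds hold for the quotients $\mathbb{R}^N/\mathbb{R}d^\nu$. The maps induced on these quotients are the $\bar L_\nu$, and (a) follows.

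In case (b), write the image of a unit vector after $n$ steps as $a_nd^{\mu+n}+w_n$ with $w_n\perp d^{\mu+n}$. We have just seen that $\|w_n\|\le C\sqrt N\kappa^n$. By (\ref{eq:phase}) and (\ref{eq:bounded}), $|a_{n+1}-a_n|\le C\|w_n\|/\sqrt N$, which gives the upper bound. The lower bound is contained in Theorem~\ref{thm:growth}, because $L_\mu e_i=\J e_i$.
\end{proof}

\section{Storage Capacity}

Recall that $\alpha_c=(1+f)/(1+2f)$, $K=\lfloor N^{1/10}\rfloor$ and $\cI=[-\frac13,\tau-\frac13]$. By (\ref{eq:kappa}), the numbers $\kappa_*-1$ and $\alpha-\alpha_c$ have the same sign.

\begin{thm}[\textbf{Capacity for Synchronous Retrieval}]\label{thm:main}
Let $\Sigma$ be a random cycle with switching rate $f\in(0,1)$, and let $p/N\to\alpha\in(0,1)$. With probability tending to one, $\Sigma$ is admissible and the network (\ref{eq:net}) has the following properties for all $\beta,\tau\ge1000\ln N$.

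\noindent(a) Let $\alpha<\alpha_c$, and fix $\theta\in(\kappa_*,1)$. There is an orbitally asymptotically stable periodic solution $\bu^*$ that follows $\Sigma$ through all steps, at times $t_\mu$, with accuracy $O(\beta^{-1}+N^{-1/2})$. Consider any history that is constant and equal to a pattern $\xi^\mu$, or that is within $N^{-3}$, in the supremum norm, of a segment $\bu^*(t_\mu+\cdot)|_\cI$. Its solution follows $\Sigma$ forever with accuracy of the same order, and it converges to a time shift of $\bu^*$ at the rate $O(\theta^n)$ in the number $n$ of steps.

\noindent(b) Let $\alpha>\alpha_c$. There is a constant $\eta=\eta(f,\alpha)>0$ with the following property. Let $\bu$ be any solution that follows $\Sigma$ with accuracy $\eta$ through the steps $\mu-1,\dots,\mu+K$, and let $i$ be any neuron that switches at step $\mu$. Perturb the history on $t_\mu+\cI$ by adding $he^{-t}$ to $u_i(t_\mu+t)$, where
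$$\kappa_*^{-K/2}\le|h|\le\eta .$$
Then the perturbed solution, started with the same time $t_\mu$, does not follow $\Sigma$ with accuracy $10\eta$ through the steps $\mu,\dots,\mu+K$.
\end{thm}

\begin{proof}
We work on the intersection of $\Omega$ with the event of Corollary~\ref{cor:products}. This event does not depend on $\beta$ or $\tau$.

(a) Write a pair with $\ell_\mu(y)=1$ as $(d^\mu,0)+v$, where $v=(w,\psi)$ lies in the Banach space $(d^\mu)^\perp\times C(\cI,\mathbb{R}^N)$. If $|v|\le1/N$, the pair is a regular state by Lemma~\ref{lem:step}(a), and by Lemma~\ref{lem:step}(b),
$$\ell=c_\beta\big(1+\ell_{\mu+1}(L_\mu w)\big)+O(N^{-10})=c_\beta+O(1/N).$$
We project (\ref{eq:step}) onto $(d^{\mu+1})^\perp\times C(\cI,\mathbb{R}^N)$ and divide by $\ell$. This shows that the successor is given by
$$v'=(\bar L_\mu w,0)+\mathcal{N}_\mu(v),$$
where $|\mathcal{N}_\mu(0)|\le CN^{-10}$ and $\mathcal{N}_\mu$ has Lipschitz constant at most $C/N$ on the ball $|v|\le1/N$.

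Choose $\theta_0\in(\kappa_*,\theta)$ in Corollary~\ref{cor:products}(a). For large $N$ we have $\theta_0+C\Lambda/N\le\theta$. As long as two orbits $v_n$ and $\tilde v_n$ stay in the ball, variation of constants and the discrete Gronwall inequality give
\begin{equation}\label{eq:contract}
|v_n|\le\Lambda\theta^n|v_0|+C\Lambda N^{-10},\qquad|v_n-\tilde v_n|\le\Lambda\theta^n|v_0-\tilde v_0| .
\end{equation}
By induction, orbits with $|v_0|\le N^{-2}$ never leave the ball. The map given by $p$ consecutive steps is thus a contraction of the closed ball of radius $N^{-2}$ into itself. Its fixed point is a history that recurs, and it defines a periodic solution $\bu^*$. By (\ref{eq:contract}), $|v|\le N^{-9}$ at every step of $\bu^*$.

Every orbit that enters the ball of radius $N^{-2}$, at any step, follows $\Sigma$ from then on with the stated accuracy. This is a consequence of Lemma~\ref{lem:step}(a) and the formula for $\ell$. Its states converge to those of $\bu^*$ at rate $\theta^n$, and so do its step durations $T+\ln\ell$. The solution therefore converges to a time shift of $\bu^*$. The second inequality in (\ref{eq:contract}), together with continuous dependence on the history over one step, gives orbital stability.

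It remains to check that the histories in the statement lead into this ball. A perturbation of size $N^{-3}$ of a segment of $\bu^*$ can be included in $\psi$. By Lemma~\ref{lem:step}(a) and (b), the perturbed state is regular and its successor has $|v|\le CN^{-5/2}$. Next, let the history be equal to $\xi^{\mu-1}$ on $[-T,-\ln2]$. Then $\bu(t)=\xi^\mu-e^{-t}d^\mu+O(\gamma^2)$ on $[-\ln2,\tau-\ln2]$. In particular, $\xi_i^{\mu-1}u_i\ge\frac1{10}$ up to time $-\frac13$. The same formula therefore holds up to time $\tau-\frac13$, with error $O(\sqrt N\gamma^2)$. At step $\mu$ this gives $|v|\le C\sqrt N\gamma\le N^{-2}$.

(b) Take $\mu=1$, and suppose that the perturbed solution $\tilde\bu$ does follow $\Sigma$ with accuracy $10\eta$ through the steps $1,\dots,K+1$. Quantities that belong to $\tilde\bu$ carry a tilde. The constants in the terms $O(\eta)$ below are absolute, and $\eta$ is small.

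The history of $\bu$ on $t_0+\cI$ is represented by a state $(d^0,\psi)$ with $\|\psi\|_\infty\le\eta$, and this state is regular by (\ref{eq:margin}). By (\ref{eq:next}) and Lemma~\ref{lem:step}(b), the history on $t_1+\cI$ is represented by a pair $x_1=(y_1,\psi_1)$ with $\|\psi_1\|_\infty\le\gamma$. Evaluation at time $t_1$ shows that $\|y_1-d^1\|_\infty\le2\eta$. The perturbed history is represented by $\tilde x_1=x_1-(he_i,0)$.

We claim that the successors $x_2,\dots,x_{K+1}$ are defined and that Lemma~\ref{lem:step}(c) applies at the steps $1,\dots,K$, each time with $\ell=e^{O(\eta)}$. Suppose that $x_n$ is a state with $\|\psi_n\|_\infty\le\gamma$ and with time origin $s_n=t_n+O(\eta)$. It is regular by (\ref{eq:margin}) and Definition~\ref{def:follow}, because $U_n$ has Lipschitz constant at most $3$ in the maximum norm. Evaluating (\ref{eq:next}) at time $t_{n+1}$ gives
$$\big\|e^{s_n+T-t_{n+1}}\,Y-d^{n+1}\big\|_\infty\le11\eta .$$
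It follows that $s_{n+1}=s_n+T+\ln\ell$ differs from $t_{n+1}$ by at most $12\eta$, and that $\|y_{n+1}-d^{n+1}\|_\infty=O(\eta)$. These bounds do not accumulate with $n$, so the claim follows. The same argument applies to $\tilde\bu$.

Let $\lambda_1=1$, and let $\lambda_n$ be the product of the factors $\ell$ of the first $n-1$ steps. Put $\Delta_n=\lambda_nx_n-\tilde\lambda_n\tilde x_n$. For $n\ge2$, the difference $\lambda_n-\tilde\lambda_n$ is the value of the functional $\ell_n$ on the first component of $\Delta_n$. Hence $|\lambda_n-\tilde\lambda_n|\le C|\Delta_n|/\sqrt N$ for all $n$. Moreover $\tilde\lambda_n(x_n-\tilde x_n)=\Delta_n-(\lambda_n-\tilde\lambda_n)x_n$ and $|x_n|\le C\sqrt N$. By Lemma~\ref{lem:step}(c),
$$\big|\lambda_n\mathcal{E}_n(x_n)-\tilde\lambda_n\mathcal{E}_n(\tilde x_n)\big|\le CN^{-10}|\Delta_n| .$$
Let $L_n$ act on pairs by $(y,\psi)\mapsto(L_ny,0)$. Then (\ref{eq:step}) becomes
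$$\Delta_{n+1}=c_\beta L_n\Delta_n+O(N^{-10}|\Delta_n|),\qquad\Delta_1=(he_i,0).$$
The upper bound in Corollary~\ref{cor:products}(b) and Gronwall's inequality give $|\Delta_{n+1}|\le2\Lambda(c_\beta\kappa)^n|h|$ for $n\le K$. Variation of constants and the lower bound in that corollary then give
$$|\Delta_{K+1}|\ge\big(c-CK\Lambda^2N^{-10}\big)(c_\beta\kappa)^K|h| .$$
On the other hand, $|\Delta_{K+1}|\le C\sqrt Ne^{O(\eta)K}$. Choose $\eta$ so small that this term $O(\eta)$ is at most $\frac14\ln\kappa_*$. Since $c_\beta\kappa\to\kappa_*$, we obtain $|h|<\kappa_*^{-K/2}$ for large $N$, which is a contradiction.
\end{proof}

\begin{rem}
The perturbation in (b) moves the zero crossing of one neuron by about $|h|$. Thus, above $\alpha_c$, either no periodic solution follows $\Sigma$ with accuracy $\eta$, or every such solution is thrown out of synchrony by an error smaller than any power of $N$, long before it completes one revolution. In both cases the conclusion of (a) fails.
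\end{rem}

\begin{ex}
For $f=1/2$ all binary $N\times p$ matrices are equally likely, and $\kappa_*=1/(2\sqrt{1-\alpha})$. Under (\ref{eq:large}), almost every cycle with $\alpha<3/4$ is therefore stored as an attracting limit cycle. At $\alpha=0.9$ almost every cycle is admissible, but timing errors grow by a factor of about $1.58$ per step. If up and down states last ten steps on average, so that $f=0.1$, then $\alpha_c=11/12$. The same load $\alpha=0.9$ is then below capacity, with $\kappa_*^2=0.82$.
\end{ex}

\section{Discussion and Conclusion}

We have shown that, for random cycles in the network (\ref{eq:net}) at large gain and delay, admissibility and robust synchronous retrieval have different thresholds. The two terms of $\kappa_*^2$ explain why. Only switching neurons pass on timing information, and the mean $fI$ of the matrix $D_\mu$ that selects them damps an error by the factor $f$. The fluctuation of $D_\mu$, of variance $f(1-f)$, scatters the error into new directions. In these directions the pseudoinverse multiplies squared lengths by $\alpha/(1-\alpha)$. The threshold cannot be read off from the spectrum of $\J$, whose nonzero eigenvalues are the $p$-th roots of unity at every load $\alpha<1$. Positive temporal correlations raise the capacity, and $\alpha_c\to1$ as $f\to0$.

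Several questions are left open. Part (b) of Theorem~\ref{thm:main} concerns $N^{1/10}$ steps. It does not assert that a Floquet multiplier over the full period exceeds one, and it does not exclude a replay in which the transitions are blurred while the overlaps with the patterns remain large. The critical case $\alpha=\alpha_c$ is not covered. We made no attempt to optimize the constants in (\ref{eq:large}), but gains and delays that stay bounded as $N$ grows would need a different argument. Finally, the instantaneous coupling $C_0\J^0$ of \citet{Gencic90} lets neurons interact during a transition. It would be interesting to know how much of the gap between $\alpha_c$ and $1$ it can close.

\appendix
\section{Concentration and Extreme Eigenvalues}

\noindent(A1) Let $x$ have independent, centered, uniformly bounded coordinates. For a deterministic vector $v$ and matrix $B$, Hoeffding's inequality and the Hanson--Wright inequality \citep{RV13} state that
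\begin{align*}
\mathbb{P}\big(|\langle x,v\rangle|>t\|v\|\big)&\le2e^{-ct^2},\\
\mathbb{P}\big(|x^\top Bx-\E x^\top Bx|>t\big)&\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|B\|_\HS^2},\frac t{\|B\|}\Big\}\Big).
\end{align*}
In particular, $\langle x,v\rangle\prec\|v\|$, $\ x^\top Bx-\E x^\top Bx\prec\|B\|_\HS$, and $\|Bx\|\prec\|B\|_\HS$.

\medskip
\noindent(A2) The same inequalities hold for the vectors $x_a$ of Section 2.2, for which $\E x_a^\top Bx_a=\tr B$. Indeed, by \citet{Samson00}, convex $1$-Lipschitz functions of the stationary two-state chain with flip probability $f$ have Gaussian tails about their means, with constants depending only on $f$. A row of $\Sigma$ has a bounded density with respect to this chain, and so it has the same property. For centered vectors this property contains the first inequality, and it implies the second \citep[Theorem 2.3 of the arXiv version]{Adamczak15}. Multiplication by $\Gamma^{-1/2}$ changes only the constants.

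\medskip
\noindent(A3) Let $S'$ be the sum of $x_ax_a^\top$ over $m$ rows, where $p/m\to a\in(0,1)$. Then, with probability tending to one, all eigenvalues of $S'$ lie in $[cm,Cm]$. The upper bound is the standard one for independent isotropic sub-Gaussian rows \citep[Theorem 4.6.1]{Vershynin18}. For the lower bound we use Theorem 1.5 of \citet{CT18}. It applies to independent copies of a centered isotropic vector $x$ under two conditions: the variables $\langle x,v\rangle^2$ with $\|v\|=1$ are uniformly integrable, and $\|\Pi'x\|^2\le k+o(k)$ with probability $1-o(1)$, uniformly over orthogonal projections $\Pi'$ of rank $k\to\infty$. Its conclusion is
$$\liminf\E\lambda_{\min}(S')/m\ge(1-\sqrt a)^2 .$$
Both conditions follow from (A2). By (A2) we also have $\mathrm{Var}(x^\top Bx)=o(p^2)$ for $\|B\|\le1$, which implies the Marchenko--Pastur law for $S'/m$ \citep{BZ08}. Hence $\lambda_{\min}(S')/m\le(1-\sqrt a)^2+o(1)$ in probability. Since $\lambda_{\min}(S')/m\le\tr S'/(pm)\le C$, the two statements together show that $\lambda_{\min}(S')/m\to(1-\sqrt a)^2$ in probability.

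\end{document}
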